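# The Capacity of the Anomalous-Dispersion Fiber with Quadratic Spectral Loss Is Bounded in the Launch Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the continuous-time periodic nonlinear Schrödinger (NLS) channel with anomalous dispersion, distributed white noise, and a loss that grows quadratically with frequency (a distributed Gaussian filter). We prove that its capacity per unit time is finite, even if the transmitter has unlimited power and bandwidth and the receiver observes the output waveform exactly. The bound is uniform over periods $T\ge1$ and is polylogarithmic in the inverse noise level. The reason is that this fiber cannot deliver a large power. For every continuous input and arbitrarily small $\delta>0$, the mean power at distance $z$ is at most $Cz^{-1-\delta}$, with $C$ independent of the input. A strong signal can avoid the filter only by staying close to a continuous wave, and noise-seeded modulation instability prevents this with high probability. The results hold for any number of polarizations or modes coupled by the Manakov nonlinearity. Normal dispersion and frequency-independent loss are not covered.

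## I. Introduction

Does the capacity of an optical fiber stop growing when the launch power is increased? The known achievable rates of linear multiplexing do [2], [3], but they are lower bounds. The upper bound $\log(1+\mathrm{SNR})$ for discretized models [4] grows without limit.

Yousefi [1] argued that capacity saturates. For a split-step model with $n$ samples and frequency-dependent loss, he obtained the high-power capacity $\frac1n\log\log\mathcal P+O(1)$, carried by the signal energy alone. Letting $n\to\infty$, he inferred saturation in continuous time [1, Corollary 1].

This inference sends the power to infinity before refining the discretization, and the order of limits matters. If the step in distance tends to zero first, the sampled model has pre-log at least $1/2$ [5]. Neither limit describes the waveform channel, whose spectrum can broaden beyond any fixed sampling rate. Wei and Plant [6] had earlier proposed asking the question for the NLS equation with distributed filtering and noise, and left its capacity open.

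We answer the question for anomalous dispersion, the regime of standard single-mode fiber at 1550 nm. In normalized units the channel is

$$
\frac{\partial Q}{\partial z}=(\nu+j)\frac{\partial^2Q}{\partial t^2}+g(z)Q+j|Q|^2Q+\sigma\xi,\qquad 0\le z\le\mathcal L. \tag{1}
$$

Here $Q(t,z)\in\mathbb C^d$ is $T$-periodic in $t$, $\nu>0$ is the curvature of the loss, $g$ is a bounded real gain of either sign, and $\xi$ is white Gaussian noise in $t$ and $z$. The input $X=Q(\cdot,0)$ is a random continuous waveform independent of $\xi$, and the output is $Y=Q(\cdot,\mathcal L)$. The capacity per unit time is

$$
\mathcal C_T(\mathcal P)=\sup\Bigl\{\tfrac1T I(X;Y):\ \mathbb E\,\tfrac1T\!\int_0^T|X|^2dt\le\mathcal P\Bigr\}.
$$

**Theorem 1.** *Consider the channel (1) with $\nu>0$, $T\ge1$ and $0<\sigma\le1/2$.*

*(a) There are an absolute constant $b$ and a constant $C=C(d,\nu,\mathcal L,\sup|g|)$ such that every input distribution satisfies*

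$$
\frac1T I(X;Y)\le C\Bigl(\log\frac1\sigma\Bigr)^{b}. \tag{2}
$$

*(b) There is $c=c(\nu,\mathcal L)>0$ such that, for fixed $T$ and $\mathcal P>0$, we have $\mathcal C_T(\mathcal P)\ge c(\log\frac1\sigma)^{3/2}$ for all sufficiently small $\sigma$.*

Part (a) is the main result. Part (b) shows that a polylogarithmic dependence on the noise cannot be avoided. The proof gives $b=480$, which we have not tried to optimize.

**Corollary 1.** *For the channel of Theorem 1, $\mathcal C_T(\mathcal P)$ increases to a finite limit as $\mathcal P\to\infty$, and this limit is bounded uniformly in $T\ge1$. A code with $M$ waveforms of any power and error probability $\epsilon$ satisfies*

$$(1-\epsilon)\log M\le CT(\log\tfrac1\sigma)^b+\log2.$$

Thus the saturation predicted in [1] holds for (1). It holds already for a single period, so not even the signal energy carries an unbounded amount of information. The cause is the following property of the equation.

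**Theorem 2.** *Let $\nu>0$, $T\ge1$ and $0<\sigma\le1/2$. For every continuous input $x$, the solution of (1) exists on $[0,\mathcal L]$ almost surely. For $0<\delta\le1/2$, $1\le p<\infty$, $t_0\in\mathbb R$ and $0<z\le\mathcal L$,*

$$
\Bigl\|\int_{t_0}^{t_0+1}|Q(t,z)|^2dt\Bigr\|_p\le \frac{C}{z^{1+\delta}}\Bigl(\log\frac1\sigma\Bigr)^{80/\delta}, \tag{3}
$$

*where $\|\cdot\|_p$ is the $L^p$ norm over the noise and $C$ depends only on $d,\nu,\mathcal L,\sup|g|,\delta,p$.*

The Kerr term in (1) conserves energy, and the filter does not attenuate a constant waveform. Indeed, if $\sigma=0$, a constant input $x$ gives $|Q|=|x|\exp\int_0^zg$, and no input-independent bound holds. Without the Kerr term the channel is Gaussian, and its capacity is unbounded in $\mathcal P$. Both the noise and the nonlinearity are therefore needed.

Section III defines the model. Theorem 2 is proved in Section IV and Theorem 1 in Section V. Section VI discusses earlier work.

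## II. Notation and Preliminaries

We write $j=\sqrt{-1}$. For $x,y\in\mathbb C^d$, $|x|$ is the Euclidean norm and $\langle x,y\rangle=\Re(x^*y)$. Subscripts $t$ and $z$ denote partial derivatives. Functions on $\mathbb T=\mathbb R/T\mathbb Z$ are identified with periodic functions on $\mathbb R$. A dyadic number is a power of two, and logarithms are natural.

Positive constants $C,c$ may change from line to line. They may depend on $d,\nu,\mathcal L,\sup|g|,\delta,p$, but never on $T$, $\sigma$ or the input.

Relative entropy $D(\cdot\|\cdot)$ does not increase under measurable maps, and it converges along an increasing sequence of $\sigma$-fields that generates the whole $\sigma$-field. We use two further known facts.

- **(F1)** For a channel $x\mapsto P_x$ and any probability measure $P_*$, we have $I(X;Y)\le\sup_xD(P_x\|P_*)$.
- **(F2)** Let $W$ be a standard Brownian motion in $\mathbb R^m$ with respect to some filtration, and let $u$ be progressively measurable. The relative entropy of the law of $W+\int_0^{\cdot}u\,dz$ with respect to Wiener measure on $[0,\mathcal L]$ is at most $\frac12\mathbb E\int_0^{\mathcal L}|u|^2dz$ [7].

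## III. The Continuous-Time Model

We start from the model of [1, Section III] with second-order dispersion,

$$
Q_z=-\frac{j\beta_2}{2}Q_{tt}-\frac12\alpha_r*Q+j\gamma|Q|^2Q+N.
$$

**Assumption 1.** We have $\beta_2<0$ and $\gamma>0$, and $N$ is white. The residual loss at frequency $f$ is $\alpha_0(z)+\alpha_2(2\pi f)^2$, where $\alpha_2>0$ and $\alpha_0$ is bounded and measurable.

This is the usual model of distributed filtering [8]. Measuring $t$ in units of $(|\beta_2|/2)^{1/2}$ and $Q$ in units of $\gamma^{-1/2}$ gives (1), with $\nu=\alpha_2/|\beta_2|$ and $g=-\alpha_0/2$. The $2d$ real components of $\xi$ are independent white noises of unit intensity on $\mathbb T\times[0,\mathcal L]$.

Put $\mu=\nu+j$ and $F(Q)=gQ+j|Q|^2Q$. As in [9], we split $Q=v+Z$, where

$$
Z(\cdot,z)=\sigma\int_0^ze^{(z-z')\mu\partial_t^2}\,\xi(\cdot,dz'),\qquad v_z=\mu v_{tt}+F(v+Z),\quad v(\cdot,0)=x. \tag{4}
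$$

The next lemma is standard; its proof is recalled in the Appendix.

**Lemma 3.** *(i) The field $Z$ is continuous. For every integer $n$, the variable $Z_n^*=\sup_{[n-1,n+2]\times[0,\mathcal L]}|Z|$ satisfies $\|Z_n^*\|_p\le C\sigma$.*

*(ii) For continuous $x$ and $Z$, the equation for $v$ has a unique maximal continuous mild solution, which is a measurable and causal function of $(x,Z)$. Either it exists on $[0,\mathcal L]$, and we set $\zeta=\infty$, or $\sup_t|v|\to\infty$ as $z$ increases to some $\zeta\le\mathcal L$. The derivatives $v_z,v_{tt}$ are locally square integrable for $0<z<\zeta$, and $v_t$ is square integrable up to $z=0$.*

For $a>0$, the rescaled field

$$
q(t,z)=a^{-1}Q(t_0+t/a,\ z_0+z/a^2) \tag{5}
$$

solves (1) with period $aT$, gain $g/a^2$ and noise level $\sigma a^{-3/2}$. In particular, any $T,\sigma>0$ can be brought into the range $T\ge1$, $\sigma\le1/2$ by a change of units.

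*Remark 1 (Noise Bandwidth).* The noise in [1] is bandlimited. We take it white, because an ideal receiver could otherwise exploit the noiseless frequencies [10]. The filter gives $Z$ finite power.

## IV. Proof of Theorem 2

We first describe the mechanism informally. Take $g=0$ and a continuous wave $ae^{ja^2z}$. A small perturbation at angular frequency $ak$, $0<k<\sqrt2$, grows at the rate $a^2(k\sqrt{2-k^2}-\nu k^2)$. This is modulation instability [11]. For every $\nu$, the largest rate is $\lambda a^2$, where

$$
\kappa=\sqrt{1+\nu^2},\qquad\lambda=\kappa-\nu>0.
$$

Noise therefore destroys the wave within a distance of order $a^{-2}\log(a/\sigma)$. The energy moves to frequencies of order $a$, where the loss rate is of order $a^2$. Up to logarithms, the power should obey $d\mathcal P/dz\approx-\mathcal P^2$, which forgets its initial value.

The proof must cover all inputs, including those designed to suppress the instability. It has three steps.

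*Step 1)* For any input, it is unlikely that $Q$ stays near a strong continuous wave in a given small rectangle of the $(t,z)$ plane.

*Step 2)* If no such event occurs, the area on which the signal is large is controlled by the energy that the filter absorbs.

*Step 3)* The local energy balance then gives (3).

### A. Step 1): A Strong Continuous Wave Does Not Survive

Let $\mathbf a\in\mathbb C^d$, $a=|\mathbf a|>0$, $z_0\ge0$, and let $K$ be an integer. Let $\mathcal E(\mathbf a,t_0,z_0,K)$ be the event that the solution exists on $[0,z_0+K/a^2]\subset[0,\mathcal L]$ and

$$
\int_{z_0}^{z_0+K/a^2}\ \sup_{|t-t_0|\le2K^3/a}\bigl|Q(t,z)-\mathbf a e^{ja^2(z-z_0)}\bigr|^2dz\le K^{-3}.
$$

The left side is invariant under the scaling (5).

**Lemma 4.** *There is a constant $K_0$ such that, for $K\ge K_0$, $a\ge4K^3$ and every input,*

$$
\Pr\bigl(\mathcal E(\mathbf a,t_0,z_0,K)\bigr)\le C\sigma^{-1}a^{3/2}e^{-cK}.
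$$

*Proof.* Apply (5). The wave becomes $\hat{\mathbf a}e^{jz}$ with $\hat{\mathbf a}=\mathbf a/a$, and the noise level becomes $\varepsilon=\sigma a^{-3/2}$. The period is at least $4K^3$. All integrals in $t$ below are over $|t|\le2K^3$.

*1) Two solutions.* Let $k=\sqrt{\lambda/\kappa}$, and define

$$
h(t,z)=\mathcal N^{-1}j\hat{\mathbf a}e^{jz}\cos kt\qquad(|t|<2K^3,\ 0\le z\le1),
$$

with $h=0$ elsewhere in the period. The constant $\mathcal N\le2K^{3/2}$ gives $h$ unit $L^2$ norm. Write the rescaled noise as $\xi'+Gh$, where $G$ is standard normal and independent of $\xi'$.

Fix $\xi'$. Suppose that the event occurs for two values of $G$ that differ by $s>0$. We show that

$$
s\le C\varepsilon^{-1}e^{-cK}. \tag{6}
$$

Since $G$ has a bounded density, this proves the lemma.

Let $q$ and $q'$ be the solutions for the larger and the smaller value, and put $w=e^{-jz}(q-q')$. Then $w(\cdot,0)=0$. Define

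$$
\Delta(z)=\sup_{|t|\le2K^3}|q-\hat{\mathbf a}e^{jz}|+\sup_{|t|\le2K^3}|q'-\hat{\mathbf a}e^{jz}|.
$$

We have $|w|\le\Delta$, $\int_0^K\Delta^2\le4K^{-3}$ and $\int_0^K\Delta\le2/K$. The derivative of $q\mapsto j|q|^2q$ at $\hat{\mathbf a}$ is $w\mapsto jw+2j\langle\hat{\mathbf a},w\rangle\hat{\mathbf a}$. Hence

$$
w_z=\mu w_{tt}+2j\langle\hat{\mathbf a},w\rangle\hat{\mathbf a}+r+\varepsilon se^{-jz}h, \tag{7}
$$

where, for $|t|\le2K^3$,

$$
|r|\le V(z)|w|,\qquad V=C(\Delta+\Delta^2+K^{-2}),\qquad\int_0^KV\,dz\le C/K.
$$

The gain $g/a^2$ is included in $r$. The function $w$ solves a heat equation with bounded forcing and zero initial value. So $w_z$ and $w_{tt}$ are square integrable, and the computations below hold for almost every $z$.

*2) Coordinates.* Write $w=(w_r+jw_i)\hat{\mathbf a}+w_\perp$, with $w_r,w_i$ real and $\hat{\mathbf a}^*w_\perp=0$. Put

$$U=w_r/\lambda+w_i,\qquad S=w_r/\lambda-w_i.$$

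Since $1/\lambda=\kappa+\nu$, equation (7) without its last two terms reads

$$
\begin{aligned}
U_z&=\lambda U+(\lambda+\kappa\partial_t^2)S,\\
S_z&=-(\lambda+\kappa\partial_t^2)U-\lambda S+2\nu S_{tt},\\
\partial_zw_\perp&=\mu\,\partial_t^2w_\perp .
\end{aligned} \tag{8}
$$

For $z\le1$, the last term of (7) adds $\varepsilon s\mathcal N^{-1}\cos kt$ to $U_z$ and subtracts it from $S_z$.

Let $\chi(t)=\cos^K(t/K^3)$ for $|t|\le\pi K^3/2$, and $\chi=0$ otherwise. Put $\omega=\chi^2$. Separating the points where $\cos(t/K^3)\ge1/2$ from the others gives $|\chi'|+|\chi''|\le8K^{-2}(\chi+2^{-K})$. Therefore

$$
\chi'^2+|\omega'|+|\omega''|\le CK^{-2}(\omega+4^{-K}). \tag{9}
$$

Let $\beta^2=\int\omega\cos^2kt\,dt$. We have $|\int\omega\cos2kt\,dt|\le\frac1{2k}\int|\omega'|=1/k$, and $\int\omega\to\infty$ as $K\to\infty$. So $\beta^2\ge\frac14\int\omega\ge1$ for large $K$. Define

$$
E=\int\omega\,(U^2+S^2+|w_\perp|^2)\,dt,\qquad y=\frac1\beta\int\omega\,U\cos kt\,dt,\qquad\eta=\frac{\varepsilon s\beta}{\mathcal N}.
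$$

The Cauchy–Schwarz inequality gives $|y|\le\sqrt E$.

*3) Upper bound on the growth.* By integration by parts, the terms in (8) contribute to $E'/2$ the amount

$$
\begin{aligned}
&\lambda\!\int\omega(U^2-S^2)-2\nu\!\int\omega S_t^2-\kappa\!\int(2\omega'US_t+\omega''US)+\nu\!\int\omega''S^2\\
&\quad-\nu\!\int\omega|\partial_tw_\perp|^2-\int\omega'\langle w_\perp,\mu\,\partial_tw_\perp\rangle .
\end{aligned}
$$

No derivative of $U$ appears. Since $\omega'=2\chi\chi'$, Young's inequality absorbs $S_t$ and $\partial_tw_\perp$ into the two dissipative terms, at the cost of $C\int\chi'^2|w|^2$. Using (9) and restoring the last two terms of (7), we get

$$
E'\le2\lambda E+CVE+C\eta\sqrt E\,\mathbf 1_{z\le1}+CK4^{-K}\Delta^2.
$$

Let $E_*=\max_{[0,K]}e^{-2\lambda z}E$. Integration gives $E_*\le(C/K)E_*+C\eta\sqrt{E_*}+C4^{-K}$. For large $K$ it follows that

$$
\sqrt{E_*}\le C(\eta+2^{-K}). \tag{10}
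$$

*4) Lower bound on the growth.* By the choice of $k$,

$$
(\lambda+\kappa\partial_t^2)(\omega\cos kt)=\kappa(\omega''\cos kt-2k\omega'\sin kt).
$$

Test the first equation of (8), with its forcing terms, against $\omega\cos kt/\beta$. Using (9) and $\int\omega|S|\le2\beta\sqrt E$, we obtain

$$
y'\ge\lambda y+\eta\mathbf 1_{z\le1}-CV\sqrt E-CK4^{-K}\Delta .
$$

Multiply by $e^{-\lambda z}$, integrate, and use (10). For $1\le z\le K$ and large $K$,

$$
e^{-\lambda z}y(z)\ge e^{-\lambda}\eta-\frac CK(\eta+2^{-K})-C4^{-K}\ge\tfrac12e^{-\lambda}\eta-C2^{-K}.
$$

Some $z\in[K-1,K]$ has $\Delta(z)\le2K^{-3/2}$. At this point $y\le\sqrt E\le CK^{3/2}\Delta\le C$. Hence $\eta\le C(e^{-\lambda K}+2^{-K})$. Since $s\le2K^{3/2}\eta/\varepsilon$, this proves (6). ∎

### B. Step 2): Large Amplitudes Force Absorption

Fix $\delta\in(0,1/2]$ and a large constant $\Gamma$. The constants $C$ in Lemma 5 do not depend on $\Gamma$. For dyadic $R\ge\Gamma$, put

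$$
K=K(R)=\lfloor R^{\delta/20}\rfloor\le R^{1/40}.
$$

A *grid event of level $R$* is an event $\mathcal E(\mathbf a,t_0,z_0,K(R))$ with

$$
t_0\in R^{-1}\mathbb Z,\qquad z_0\in R^{-2}\mathbb Z\cap[0,\mathcal L],\qquad\mathbf a\in RK^{-4}(\mathbb Z+j\mathbb Z)^d,\qquad R/4\le|\mathbf a|\le4R.
$$

Lemma 4 applies to all these events if $\Gamma$ is large. Let $H_n$ be the supremum of the levels at which some grid event with $t_0\in[n-1,n+2]$ occurs, with $H_n=0$ if none occurs.

There are at most $CR^3K^{8d}$ such events of level $R$. Summing Lemma 4 over the events and the levels gives

$$\Pr(H_n\ge R)\le C\sigma^{-1}\exp(-cR^{\delta/20}).$$

Together with Lemma 3, this shows that

$$
A_n=H_n+(1+Z_n^*)^6\qquad\text{satisfies}\qquad\|A_n\|_p\le C\Bigl(\log\frac1\sigma\Bigr)^{20/\delta}, \tag{11}
$$

uniformly in $n$ and the input.

The rest of the argument is deterministic. For $t\in[n-1,n+2]$, equation (4) has the form

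$$
v_z=\mu v_{tt}+j|v|^2v+f,\qquad|f|\le CA_n^{1/2}(1+|v|^2). \tag{12}
$$

A *box of level $R$* is a rectangle with sides $20K^3/R$ in $t$ and $20K/R^2$ in $z$.

**Lemma 5.** *Let $\mathcal B\subset[n-1,n+2]\times(0,\mathcal L]$ be a closed box of level $R\ge\Gamma A_n$ on which $z<\zeta$. Then*

$$
\operatorname{area}\{(t,z)\in\mathcal B:R\le|v|<2R\}\le CK^{19}R^{-4}\iint_{\mathcal B}|v_t|^2\,dt\,dz.
$$

*Proof.* Rescale $Q,v,Z$ by (5) with $a=R$, and keep their names. The box becomes $I\times J$, where $I=[-10K^3,10K^3]$ and $J=[0,20K]$. Since $A_n\le R$ and $R^{-1/2}\le K^{-20}$, in the box we have

$$
|Z|\le K^{-20},\qquad|f|\le CK^{-20}(1+|v|^2).
$$

Put $\Omega(z)=\bigl(|I|\int_I|v_t|^2dt\bigr)^{1/2}$. This bounds the oscillation of $v(\cdot,z)$ on $I$. Undoing the scaling multiplies area by $R^{-3}$ and $\iint|v_t|^2$ by $R$. So it suffices to prove

$$
\operatorname{area}\{1\le|v|<2\}\le CK^{16}\int_J\Omega^2dz. \tag{13}
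$$

If $\int_J\Omega^2>K^{-12}$, this holds because the box has area $400K^4$.

Assume now that $\int_J\Omega^2\le K^{-12}$, so that $\int_J\Omega\le CK^{-5}$. We claim that $\Omega(z)\ge1/2$ whenever $1\le|v(t,z)|<2$ for some $t\in I$. The area in (13) is then at most $4|I|\int_J\Omega^2$, as required.

Suppose that the claim fails at $z_*$. Then $1/2\le|v(\cdot,z_*)|\le5/2$ on $I$. Let $\psi(t)=\cos^2(\pi t/2)$ on $[-1,1]$ and $\psi=0$ elsewhere. Then $\int\psi=1$ and $|\psi'|\le\pi\sqrt\psi$. Define

$$
m(z)=\int\psi v\,dt,\qquad M(z)=\int\psi|v|^2dt,\qquad M_*=M(z_*)\in[\tfrac14,\tfrac{25}4].
$$

On $I$ we have $|v-m|\le\Omega$ and $|v|\le\sqrt M+\Omega$. By (12),

$$
M'=-2\nu\int\psi|v_t|^2-2\int\psi'\langle v,\mu v_t\rangle+2\int\psi\langle v,f\rangle.
$$

Thus $|M'|\le C(\Omega^2+\Omega+K^{-20})$ as long as $M\le9$. By continuity, in both directions from $z_*$, we get $|M-M_*|\le CK^{-5}$ throughout $J$. Next,

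$$
m'=jMm+j\int\psi|v|^2(v-m)-\mu\int\psi'v_t+\int\psi f.
$$

Hence $|m'-jM_*m|\le C(\Omega+K^{-5})$. For all $z,z_0\in J$ it follows that

$$
|m(z)-m(z_0)e^{jM_*(z-z_0)}|\le CK^{-4}. \tag{14}
$$

At some point of $J$ we have $\Omega\le K^{-6}$, and there $M-|m|^2=\int\psi|v-m|^2\le K^{-12}$. With (14), this gives $\bigl||m|^2-M_*\bigr|\le CK^{-4}$ throughout $J$.

Choose rescaled grid parameters with $|t_0|\le1$, $0\le z_0\le1$ and $|\mathbf a-m(z_0)|\le CK^{-4}$. Then $\bigl||\mathbf a|^2-M_*\bigr|\le CK^{-4}$, so $1/4\le|\mathbf a|\le4$. By (14),

$$
\sup_{t\in I}\bigl|Q(t,z)-\mathbf ae^{j|\mathbf a|^2(z-z_0)}\bigr|\le\Omega(z)+CK^{-3}\qquad(z\in J).
$$

The square of the right side has integral at most $CK^{-5}\le K^{-3}$ over $J$. The rectangle that defines $\mathcal E(\mathbf a,t_0,z_0,K)$ lies in $I\times J$. So a grid event of level $R$ occurs, which contradicts $R>H_n$. ∎

### C. Step 3): The Energy Balance

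Put $\rho(t)=e^{-|t|}$ and $\mathcal A=\sum_{n\in\mathbb Z}e^{-|n|}A_n^4$. By (11),

$$
\|\mathcal A\|_p\le C\Bigl(\log\frac1\sigma\Bigr)^{80/\delta}. \tag{15}
$$

**Lemma 6.** *If $0<z_1\le\mathcal L$ and $z_1<\zeta$, then*

$$
z_1^2\int_{\mathbb R}\rho|v(t,z_1)|^2dt+\frac\nu2\int_0^{z_1}\!\!\int_{\mathbb R}z^2\rho|v_t|^2dt\,dz\le Cz_1^{1-\delta}\mathcal A. \tag{16}
$$

*Proof.* Let $\mathcal D$ denote the double integral in (16), which is finite by Lemma 3. Put $A(t)=A_{\lfloor t\rfloor}$. Differentiate $z^2\int\rho|v|^2dt$ using (12). The Kerr term drops out because $\langle v,jv\rangle=0$. Since $|\rho'|\le\rho$, Young's inequality gives

$$
z_1^2\int\rho|v(t,z_1)|^2dt+\nu\mathcal D\le C\int_0^{z_1}\!\!\int z^2\rho\,\Phi\,dt\,dz, \tag{17}
$$

where $\Phi=|v|^2/z+A^{1/2}(1+|v|^3)$. We split the last integral using the threshold

$$
R_*(t,z)=\Gamma\max\bigl\{z^{-(1+\delta)/2},\,A(t)\bigr\}.
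$$

Where $|v|<2R_*$, we have $\Phi\le C\Gamma^3A^4z^{-2-\delta}$. This region contributes at most $C\Gamma^3z_1^{1-\delta}\mathcal A$.

The remaining region is covered by the sets

$$
\Sigma_R=\{(t,z):0<z\le z_1,\ R\le|v|<2R,\ R\ge R_*(t,z)\},\qquad R\ge\Gamma\text{ dyadic}.
$$

On $\Sigma_R$ we have $1/z\le R^{2/(1+\delta)}\le R^{2-\delta}$ and $A\le R$. Hence $\Phi\le CR^{4-\delta}$ there.

Tile $\mathbb R\times(-\infty,z_1]$ with boxes of level $R$, and consider a box containing a point $(t,z)\in\Sigma_R$. For large $\Gamma$, its side in $t$ is at most $1$, and its side in $z$ is at most $\frac12R^{\delta-2}\le z/2$. So the weight $z^2\rho$ varies by a bounded factor on the box, and Lemma 5 applies with $n=\lfloor t\rfloor$.

Summing over these boxes, and then over $R$, gives

$$
\sum_R\iint_{\Sigma_R}z^2\rho\,\Phi\le C\sum_{R\ge\Gamma}K(R)^{19}R^{-\delta}\,\mathcal D\le C\Gamma^{-\delta/20}\mathcal D,
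$$

with $C$ independent of $\Gamma$. We now fix $\Gamma$ so large that this term contributes at most $\nu\mathcal D/2$ to the right side of (17). This proves (16). ∎

*Proof of Theorem 2.* On a unit interval, with $\|\cdot\|$ the $L^2$ norm in $t$, we have $\sup|v|^2\le\|v\|^2+2\|v\|\|v_t\|$. Therefore

$$
\int|v|^6dt\le C\|v\|^4(\|v\|^2+\|v_t\|^2). \tag{18}
$$

Suppose that $\zeta\le\mathcal L$ and $\mathcal A<\infty$. By (16), (18) and periodicity, $F(Q)$ is square integrable on $\mathbb T\times[\zeta/2,\zeta)$. The norm of $e^{z\mu\partial_t^2}$ from $L^2$ to $L^\infty$ is at most $C(1+z^{-1/4})$, which is square integrable in $z$. Duhamel's formula then shows that $v$ is bounded on $[\zeta/2,\zeta)$, contradicting Lemma 3. Since $\mathcal A<\infty$ almost surely, $\zeta=\infty$ almost surely.

For $t_0=0$, the bound (3) follows from (15), (16) and Lemma 3(i). The noise law is invariant under shifts in $t$, and our bounds are uniform in the input. So (3) holds for every $t_0$. ∎

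Taking $\delta=1/2$ in (15) and (16), and using (18), we also obtain, for every input,

$$
\mathbb E\int_{\mathcal L/2}^{\mathcal L}\int_0^T|Q|^6dt\,dz\le CT\Bigl(\log\frac1\sigma\Bigr)^{480}. \tag{19}
$$

*Remark 2 (Decay Exponent).* The exponent of $z$ in (3) is optimal up to $\delta$. Fix $T$ and $\sigma$, and send a constant waveform of amplitude $a\to\infty$. By Duhamel's formula, with probability tending to one, $|Q|\ge a/2$ up to the distance $z=c/a^2$.

## V. Proof of Theorem 1

### A. The Upper Bound

Let $P_x$ be the law of $Y$ given the input $x$. We construct one measure $P_*$ that is close to every $P_x$. It is the output law of an auxiliary fiber with zero input, whose noise level falls exponentially from $1$ to $\sigma$. Put

$$
\tilde\sigma(z)=\min\{1,\sigma^{2z/\mathcal L-1}\},\qquad\theta(z)=\frac{\tilde\sigma(z)-\sigma}{1-\sigma}.
$$

Then $\theta=1$ on $[0,\mathcal L/2]$ and $\theta(\mathcal L)=0$. Also

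$$0\le\theta\le2\tilde\sigma,\qquad|\theta'|\le C\tilde\sigma\log\tfrac1\sigma.$$

Let $\bar Z=Z/\sigma$, and define

$$
\tilde Q=(1-\theta)Q+\theta\bar Z.
$$

We have $\tilde Q(\cdot,0)=0$ and $\tilde Q(\cdot,\mathcal L)=Y$. Since $(1-\theta)\sigma+\theta=\tilde\sigma$, the product rule gives

$$
\tilde Q_z=\mu\tilde Q_{tt}+(1-\theta)F(\tilde Q)+\tilde\sigma\,(\xi+u), \tag{20}
$$

where

$$
\tilde\sigma u=(1-\theta)\bigl(F(Q)-F(\tilde Q)\bigr)+\theta'(\bar Z-Q).
$$

The field $u$ is adapted and vanishes for $z<\mathcal L/2$. Because $\tilde Q-Q=\theta(\bar Z-Q)$, both terms on the right contain a factor of order $\tilde\sigma$. Thus

$$
|u|\le C\bigl(\log\tfrac1\sigma+|Q|^2+|\bar Z|^2\bigr)\bigl(|Q|+|\bar Z|\bigr).
$$

By (19) and Lemma 3(i),

$$
\mathbb E\int_0^{\mathcal L}\!\!\int_0^T|u|^2dt\,dz\le CT\Bigl(\log\frac1\sigma\Bigr)^{480}. \tag{21}
$$

Let $Z^u$ be the solution of $Z^u_z=\mu Z^u_{tt}+\tilde\sigma(\xi+u)$ with zero initial value, and let $Z^0$ be the solution for $u=0$. Both are continuous fields. The path of each Fourier mode of $Z^u$ is a fixed function of the corresponding mode of $\int_0^{\cdot}(\xi+u)\,dz$. Apply (F2) to finitely many modes, and let their number tend to infinity. By Parseval's identity,

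$$
D\bigl(\operatorname{law}Z^u\,\|\,\operatorname{law}Z^0\bigr)\le\frac12\,\mathbb E\iint|u|^2. \tag{22}
$$

Lemma 3(ii) also holds with $(1-\theta)F$ in place of $F$. So (20) gives $Y=\Psi(Z^u)$, where the measurable solution map $\Psi$ does not depend on $x$. We let $\Psi$ take an extra value on fields for which the solution blows up.

Let $P_*$ be the law of $\Psi(Z^0)$. By data processing, (21) and (22),

$$
\sup_xD(P_x\|P_*)\le CT\Bigl(\log\frac1\sigma\Bigr)^{480}.
$$

Now (F1) proves part (a). Corollary 1 follows from monotonicity in $\mathcal P$ and Fano's inequality. ∎

### B. The Lower Bound

Fix $T$ and $\mathcal P$. Consider the frequencies $k\in(2\pi/T)\mathbb Z$ with $e^{-\nu k^2\mathcal L}\ge\sigma^{0.1}$. Their number $n$ is at least

$$\frac T{2\pi}\Bigl(\frac{\log(1/\sigma)}{10\nu\mathcal L}\Bigr)^{1/2},$$

and it is of this order as $\sigma\to0$. In one polarization, send $x=\sum_kx_ke^{jkt}$, where the $x_k$ are independent and uniform on $\sigma^{0.7}\{1,\dots,\lfloor\sigma^{-0.1}\rfloor\}$. For small $\sigma$ we have $\sup|x|\le\sigma^{1/2}$, so the power constraint holds.

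With probability tending to one, $\sup|Z|\le\sigma^{0.9}$. On this event, Duhamel's formula and Gronwall's inequality give

$$
\sup_t\bigl|Y-e^{\int_0^{\mathcal L}g}\,e^{\mathcal L\mu\partial_t^2}x\bigr|\le C\sigma^{0.9},
$$

because the cubic term is $O(\sigma^{3/2})$. The linear outputs of two distinct inputs differ by at least $c\sigma^{0.8}$ in some Fourier coefficient. So $x$ can be decoded with error probability tending to zero. For small $\sigma$, Fano's inequality gives

$$I(X;Y)\ge\frac n2\log\lfloor\sigma^{-0.1}\rfloor-\log2.$$

This proves part (b). ∎

## VI. Review of Related Work

The question studied here, and the idea that frequency-dependent loss makes the interaction of signal and noise much more harmful, come from [1]. The mechanism is different. In [1] the loss turns phase noise into fading, and the received energy remains proportional to the launched energy. In (1) the spectrum broadens until the filter has removed the excess energy. Theorem 2 therefore does not conflict with the unbounded capacities of the per-sample model [12] or of the finely stepped sampled model [5]. Nor does it conflict with the energy conservation found for ideal distributed brick-wall filters [13], which allow no such broadening.

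The closest information-theoretic result is Kramer's [10]. For dispersion-free fiber with idealized noise statistics, he shows that a bandlimited receiver collects a power of order at most $\sqrt{\mathcal P}$. That bound still grows with $\mathcal P$. Apart from the claim in [1], we know of no published power-independent capacity bound for a dispersive waveform channel with an unconstrained transmitter and receiver.

Equation (1) is a stochastic complex Ginzburg–Landau equation. Bounds independent of the initial condition are known for related equations with a dissipative cubic term, and are called coming down from infinity [14], [15]. They rely on nonlinear damping, which (1) does not have. Kuksin and Nersesyan [16] treat a conservative cubic term without linear dispersion and with spatially regular noise. Bretherton and Spiegel [17] observed that modulation instability can limit growth in a deterministic equation of the form (1).

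The closest mathematical idea is due to Bedrossian and Liss [18]. For finite-dimensional systems with a conservative nonlinearity and partial damping, they use the noise-triggered instability of undamped states to prove time-averaged coercivity and construct stationary measures. Lemmas 4–6 follow this general strategy. Here the estimate must be local, uniform in the period, and strong enough to erase the input within a fixed distance. The argument in Section V-A is a variant of coupling by change of measure [19].

## VII. Conclusions

With anomalous dispersion, white noise and a quadratic loss spectrum, the periodic continuous-time NLS channel has a finite capacity limit. No choice of waveform, launch power or receiver exceeds it. The fiber absorbs excess power at a nearly quadratic rate, although its nonlinearity conserves energy.

The constants in our bounds are not computed, so we obtain no numerical limit for an installed link. Theorem 1 also leaves a gap between the exponents $3/2$ and $b$. The proof does not cover normal or zero dispersion, where the continuous wave has no exponential instability, or constant loss, where broadening is not followed by absorption.

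## Appendix: Proof of Lemma 3

(i) The field $\bar Z=Z/\sigma$ is centered and Gaussian, and it vanishes at $z=0$. Its Fourier modes are independent Ornstein–Uhlenbeck processes with rates $\mu k^2$, $k\in(2\pi/T)\mathbb Z$. Put $\tau=|t-t'|$ and $\ell=|z-z'|\le\mathcal L$. For $T\ge1$,

$$
\mathbb E|\bar Z(t,z)-\bar Z(t',z')|^2\le\frac CT\Bigl(\ell+\sum_{k\ne0}\bigl[\min(\tau^2,k^{-2})+\min(\ell,k^{-2})\bigr]\Bigr)\le C(\tau+\ell^{1/2}).
$$

Gaussian moment bounds and Kolmogorov's continuity theorem give the claim, uniformly in $n$ and $T$.

(ii) On the line, $e^{z\mu\partial_t^2}$ has the kernel $(4\pi\mu z)^{-1/2}e^{-t^2/(4\mu z)}$, whose $L^1$ norm is $(|\mu|/\nu)^{1/2}$. So the semigroup is bounded on continuous periodic functions. Its norm from $L^2(\mathbb T)$ to $L^\infty(\mathbb T)$ is at most $C(1+z^{-1/4})$, by the Cauchy–Schwarz inequality on Fourier coefficients.

The map $F$ is locally Lipschitz. Picard iteration therefore gives the maximal solution, its uniqueness, its causal and locally continuous dependence on $(x,Z)$, and the blow-up alternative. Before $\zeta$, the forcing $F(v+Z)$ is locally bounded. The stated regularity then follows from the $L^2$ estimate for the heat equation, applied to each Fourier mode. ∎
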